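# Learnability and Latent Geometry for Crawled Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational empirical risk minimization fits one embedding per vertex, and its theory assumes that the data is a random vertex sample of a population network. Network data is often collected by crawling instead. We determine for which populations a crawl suffices. Consider any class of graphs, of any density, whose degrees concentrate around finitely many scales. We prove that every random-walk embedding model can be learned from a crawl of bounded size if and only if the vertices can be ordered so that, for most edges $uv$, the vertices between $u$ and $v$ have total degree $O(d_ud_v)$. This is the connection rule of hyperbolic network models. When it holds, empirical risk minimization over sampled message-passing encoders of bounded depth approaches the best risk achievable by arbitrary embeddings. When it fails, there is a model whose optimal risk no adaptive crawler can estimate. The condition covers dense graphs, graphon populations and hyperfinite graphs, and decides the cases between them.

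## 1 Introduction

A relational dataset is usually a small part of a much larger network. For example, a study of a social network may start from a few accounts, follow links, and record the profiles and friendships it finds. We ask when such a crawl is enough to fit a model to the entire network.

For i.i.d. data, the corresponding question has a complete answer. A class of binary classifiers can be learned from a sample of bounded size exactly when its VC dimension is finite [24]. The theorem has two halves. (1) Under a combinatorial condition, empirical risk minimization (ERM) succeeds. (2) Without that condition, every procedure fails.

Veitch, Austern, Zhou, Blei and Orbanz [26] extend ERM to graphs. Their models have a global parameter $\gamma$ and an embedding $\lambda_v$ for each vertex, and the risk is the expected loss on a sampled subgraph. They show that the minimal empirical risk converges when the data is collected by $p$-sampling, which keeps population vertices independently. They ask for a relational counterpart of statistical learning theory, and for a treatment of other ways of collecting data. Later guarantees such as [11, 18] assume an exchangeable or latent position random graph.

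Crawls raise a new difficulty: they may miss the cycles that constrain the embeddings. Suppose each edge carries a sign, and we want vertex signs whose products match the edge signs. A short crawl of a sparse random graph is a forest, so it can be fit perfectly, even if the population can hardly be fit better than chance. On a dense graph or a grid, a crawl is informative. The relevant condition must therefore concern the population.

This paper identifies that condition, for populations whose degrees have finitely many scales, and proves both halves:

1. If the population has a latent geometry in the sense of Definition 2.1, then ERM on a crawl of bounded size learns every random-walk embedding model.
2. Otherwise, there is a model for which no crawler of bounded size can estimate the optimal risk.

Two cases of the first half are known from property testing. Optimization problems on dense graphs can be estimated from a bounded vertex sample [1, 14], with optimal rates found recently [5, 6]. The same is true, using balls, on hyperfinite graphs of bounded degree [12, 16, 21], and [13] gives a partial converse for bounded degree. Romero, Wrochna and Živný [22] unify the two cases by a sufficient condition for polynomial-time approximation, when the whole graph can be read. To our knowledge, no necessary and sufficient condition was known for crawls of graphs with unbounded degrees.

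Section 2 defines the learning problem and the condition. Section 3 gives examples. Section 4 describes the sampling algorithms used by the learner. Section 5 states the results, which are proved in the appendix.

## 2 Relational ERM from a Crawl

A *population* is a finite simple graph $G=(V,E)$ with $m$ edges and no isolated vertices. Its vertices and directed edges carry annotations from a finite alphabet $\Sigma$. Write $d_v$ for the degree, and

$$\operatorname{vol}(S)=\sum_{v\in S}d_v,\qquad \pi(v)=\frac{d_v}{2m},\qquad w(uv)=d_ud_v .$$

A *move* from $v$ is, with probability $1/2$ each, a *step* to a uniform neighbor or a *jump* to an independent draw from $\pi$. Its *mark* records which kind it is, the annotations of its ends and, for a step, the annotations of both orientations of the edge. The routine $\mathsf{Sample}(G,k)$ draws $v_0\sim\pi$ and makes $k$ moves, visiting $v_1,\dots,v_k$ with marks $a_1,\dots,a_k$.

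A *model* consists of $k$, $\Sigma$, compact metric spaces $\Omega_\gamma$ and $\Omega_\lambda$, and a continuous loss $L$ with values in $[0,1]$. For $\gamma\in\Omega_\gamma$ and $\lambda:V\to\Omega_\lambda$, the population risk and its minimum are

$$R(\gamma,\lambda)=\mathbb E\,L(\gamma;\lambda_{v_0},a_1,\lambda_{v_1},\dots,a_k,\lambda_{v_k}),\qquad R^*=\min_{\gamma,\lambda}R(\gamma,\lambda).$$

The loss can select any pattern of steps and jumps. So the definition includes edge sampling, skipgram losses with degree-proportional negative samples, and simultaneous training of a vertex classifier. With $k=1$, it includes every binary constraint satisfaction problem over a fixed alphabet.

A *crawler with budget $n$* makes at most $n$ adaptive queries. Each query draws either a vertex from $\pi$ or a uniform neighbor of a vertex already drawn. The crawler sees the names and degrees of the drawn vertices, and the annotated subgraph they induce. This is a version of the general graph model of [17], with seeds taken from random edges.

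Given an ordering of $V$, the *span* of an edge $uv$ is the volume of the interval from $u$ to $v$, ends included.

**Definition 2.1.** A class $\mathcal G$ of graphs is *geometric* if for every $\epsilon>0$ there is $K$ such that each $G\in\mathcal G$ has an ordering in which all but $\epsilon m$ edges satisfy
$$\operatorname{span}(uv)\le K\,d_ud_v .$$

The learner is not given the ordering. We impose one regularity condition on the degrees.

**Definition 2.2.** The class $\mathcal G$ has *finitely many scales* if, for some $h$, we can assign numbers $t_1,\dots,t_h$ to each $G\in\mathcal G$ so that the following holds. For every $\epsilon>0$ there is $C$ such that, in each $G\in\mathcal G$, all but $\epsilon m$ edges $e$ have $w(e)$ within a factor $C$ of some $t_j$.

The scales may grow with $G$ at arbitrary rates. One scale suffices for the class of all regular graphs. It also suffices for sparse graphs with uniformly integrable degrees, such as power laws with finite mean. Several scales allow vertices of several types with very different degrees.

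## 3 Example Populations

**Dense graphs and graphon populations.** Suppose that for each $\epsilon$, all but $\epsilon m$ edges lie within a set of $O(\sqrt m)$ vertices. This holds for dense graphs, and for sequences that converge to an integrable graphon in the stretched cut metric [8], which give the graphon processes studied in [26]. Then $w(e)$ is of order $m$ for most edges, so every ordering works.

**Bounded degree.** Here a class is geometric exactly when it is hyperfinite: deleting $\epsilon m$ edges leaves components of bounded size.

**Regular graphs of any degree.** Let the degree $\Delta$ vary with the graph. By Lemma B.1, a class is geometric exactly when deleting $\epsilon m$ edges leaves components with at most $K(\epsilon)\Delta$ vertices. An example is a discrete torus of fixed dimension in which points are joined up to an arbitrary radius. Hypercubes are not geometric, since $K\Delta$ vertices induce average degree at most $\log_2(K\Delta)$.

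**Hyperbolic networks.** In hyperbolic random graphs and their relatives [9, 20], vertices have hidden degrees and positions on a circle. The probability of a link decays with the distance divided by the product of the hidden degrees. Definition 2.1 asks that the edges obey this rule, with the actual degrees. It does not require independence, or that nearby vertices be linked.

## 4 Subsampling algorithms

A learner that sees a bounded crawl cannot list the embeddings of all vertices. It outputs an *encoder*, which computes the embedding of any vertex from a bounded sample around it, as in GraphSAGE [15]. The samples around different vertices must be coordinated. We use min-wise hashing [10]; coordinated neighbor sampling is used for efficiency in [2].

> **Algorithm 1 (Coordinated moves).** Independently for each index $s=1,2,\dots$:
>
> (i) Give each vertex $z$ an independent $\mathrm{Exp}(1)$ clock $\tau_s(z)$.
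>
> (ii) Toss one fair coin. On heads, let $N_s(v)$ be the neighbor of $v$ with the smallest clock, for every $v$. On tails, let $N_s$ be a constant map with value drawn from $\pi$.
>
> (iii) Give each set $S\subseteq V$ an independent hash value $\xi_s(S)$, uniform on $[0,1]$.

Write $\omega$ for this randomness. For fixed $v$, the pairs $(v,N_s(v))$ are independent moves.

The *$r$-view* of $v$ has $2^r$ *positions*, occupied by the vertices $N_{s_i}\cdots N_{s_1}(v)$ with $i\ge0$ and $r\ge s_1>\dots>s_i\ge1$. It records the marks of these moves, which positions coincide, and the values of $\xi_1,\dots,\xi_r$ on all sets of these vertices. Given $r$ real thresholds, it also records which thresholds $w(e)$ exceeds, for each step $e$.

An encoder in $\mathcal F_r$ consists of $r$ thresholds and a map from $r$-views to $\Omega_\lambda$ that reads $r$ bits of each hash value. It is a message-passing network with $r$ layers and one sampled vertex per layer. Given $\omega$, an encoder $f$ embeds all of $V$, and we write $R(\gamma,f)$ for its population risk.

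> **Algorithm 2 (Relational ERM from a crawl).**
>
> (i) Draw $n$ independent copies of $\mathsf{Sample}(G,k)$.
>
> (ii) Collect the $r$-views of their vertices, under a common $\omega$.
>
> (iii) Report $(\hat\gamma,\hat f)\in\Omega_\gamma\times\mathcal F_r$ minimizing the average loss on the $n$ samples.

Section C.4 shows that an ordinary crawler can generate this data without reading any full neighbor list.

## 5 Theory

We first state the results and then discuss them.

**Theorem 5.1.** *Let $\mathcal G$ be a class of graphs with finitely many scales. The following are equivalent. In (ii)–(iv), the guarantee is required for every $G\in\mathcal G$ and every annotation.*

*(i) $\mathcal G$ is geometric.*

*(ii) For every model and $\epsilon>0$, there are $r,n$ such that Algorithm 2 satisfies $\mathbb E\,R(\hat\gamma,\hat f)\le R^*+\epsilon$.*

*(iii) For every model and $\epsilon>0$, some crawler with a fixed budget outputs $\hat\gamma$ with $\mathbb E\min_\lambda R(\hat\gamma,\lambda)\le R^*+\epsilon$.*

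*(iv) For every model and $\epsilon>0$, some crawler with a fixed budget outputs $\hat R\in[0,1]$ with $\mathbb E|\hat R-R^*|\le\epsilon$.*

The implications (i)⇒(ii)⇒(iii)⇒(iv) are proved in Appendix C, and (iv)⇒(i) in Appendix D. The first rests on an approximation theorem that involves no loss. Call $(\lambda_{v_0},a_1,\dots,a_k,\lambda_{v_k})$ the *pattern* of a sample.

**Theorem 5.2.** *Let $\mathcal G$ be geometric with finitely many scales. Fix $k$, $\Sigma$, a finite set $Q$ and $\epsilon>0$. There is $r$ such that for every annotated $G\in\mathcal G$ and every $\lambda:V\to Q$, some $Q$-valued encoder in $\mathcal F_r$ has a pattern law, averaged over $\omega$, within $\epsilon$ of that of $\lambda$ in total variation.*

Some assumption on the degrees is needed, as Appendix E shows.

**Proposition 5.3.** *There is a geometric class, without finitely many scales, for which (iv) fails.*

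### Interpretation and Significance

Theorem 5.1 is agnostic. The graph is deterministic, the annotations are arbitrary, and the model need not be convex or well specified. The benchmark $R^*$ allows a free embedding for every vertex, yet the sample size does not depend on the size of the population.

The condition (i) mentions no model, while (iv) allows any algorithm. So if any crawler can estimate the optimal risk of every model, then one fixed procedure, ERM, also finds the parameters. The geometry is a conclusion of the theorem: the product $d_ud_v$, which hyperbolic models postulate, is forced by learnability.

Theorem 5.2 compares two kinds of representation learning. On geometric populations, bounded encoders can imitate every table of per-vertex embeddings.

The results are qualitative. The proofs use compactness and give no explicit bounds on $r$ or $n$. They concern exact minimizers of the empirical risk, and make no claim about gradient descent.

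## 6 Conclusion

For populations with finitely many scales, latent geometry is the exact condition for relational learning from a crawl. Two questions remain open. What is the sample complexity in terms of $K(\epsilon)$? And what replaces Definition 2.1 when the degrees spread over unboundedly many scales?

# Appendix

## A Overview of Proofs

Appendix B restates the geometric condition in terms of partitions.

Appendix C proves sufficiency. Adjacent vertices first agree on bounded sets of landmarks, one set per scale. They then guess labels for the landmarks, from the largest scale down, and finally guess their own labels. Information that an encoder cannot see is replaced by a draw from its conditional law given the view. This adapts Schramm's averaging argument [23], and Lemma C.1 is a regularity lemma in the style of [25]. Conditioning on the labels of a small sample goes back to [3, 14].

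Appendix D proves necessity by induction on the scale. Three hard instances show that most edges lie in dense blocks, that strongly overlapping blocks form a hyperfinite graph, and that weak overlaps are negligible. The second instance is a locally independent linear system, an idea from [7]; a related construction for groups appears in [4].

Appendix E proves Proposition 5.3.

## B Preliminaries

### B.1 Limits and scales

Both directions start from a hypothetical sequence of counterexamples. So fix a sequence of graphs from a class with finitely many scales, and a free ultrafilter on $\mathbb N$. Limits and $o(\cdot)$ are taken along the ultrafilter, and statements are meant to hold on a set in the ultrafilter. A *constant* is a quantity that does not vary along the sequence.

After merging scales with bounded ratio, we have $t_j=o(t_{j+1})$. An edge $e$ has *level* $j$ if $\log t_j$ is the closest to $\log w(e)$. Let $E_j$ be the set of these edges, and call $e\in E_j$ *$C$-typical* if $t_j/C\le w(e)\le Ct_j$. For every $\epsilon$, there is a constant $C$ such that all but $\epsilon m$ edges are $C$-typical. Summing $d_xd_y$ over pairs gives

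$$\#\{\text{edges } e \text{ inside } S: w(e)\ge s\}\le \operatorname{vol}(S)^2/s. \tag{1}$$

Consider the following property.

> $(\mathrm H_j)$ For every $\epsilon>0$ there are a constant $K$ and a partition of $V$ that cuts at most $\epsilon m$ edges of level at most $j$, and whose parts are singletons or have volume at most $Kt_j$.

**Lemma B.1.** *The following are equivalent: (a) for every $\epsilon>0$ there are a constant $K$ and an ordering in which all but $\epsilon m$ edges $e$ have span at most $Kw(e)$; (b) $(\mathrm H_j)$ holds for all $j$.*

*Proof.* Assume (a). Lay out the vertices in order, as intervals of lengths $d_v$, and add a uniformly shifted grid of mesh $KCt_j/\epsilon$. Vertices whose intervals contain a grid point become singletons. The others are grouped by grid interval. A $C$-typical edge of level at most $j$ with span at most $Kw(e)$ is cut with probability at most $\epsilon$. This gives $(\mathrm H_j)$.

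Assume (b). Take the partitions for accuracy $\epsilon/h$, with a common $K$. Order $V$ lexicographically by its part at level $h$, then at level $h-1$, and so on. Suppose a $C$-typical edge $e\in E_j$ is not cut at any level $i\ge j$. Then the interval between its ends lies in one part at level $j$, so its span is at most $KCw(e)$. ∎

### B.2 Technical Background

We use three standard facts.

*Correlated sampling* (cf. [10, 19]). Let $\zeta(x)$ be independent $\mathrm{Exp}(1)$ variables. For a probability vector $p$, the minimizer of $\zeta(x)/p(x)$ has law $p$. The minimizers for $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.

*Gaussian comparison* [27]. If finite centered Gaussian processes satisfy $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max Z_a\le\mathbb E\max Y_a$. Also, the expected maximum of linear forms in independent uniform signs is at most twice that of the same forms in standard Gaussians.

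*Maximal inequality* [27]. Suppose each of $N$ random variables is a sum of independent centered terms with absolute values at most $c_i$. Then their expected maximum is at most $(2\log N\sum_ic_i^2)^{1/2}$.

## C Learning on geometric populations

Assume $(\mathrm H_j)$ for all $j$. A step has the level of its edge, and a jump has level $h+1$. We choose the thresholds so that views record exactly the levels, and we count the level as part of the mark.

Throughout, $v\sim\pi$, and $(v,u)$ is a move with mark $a$, independent of $\omega$. Its law is invariant under reversal. We write $\mathbb E_u$ for the average over this move given $v$ and $\omega$.

### C.1 Local functions

A function of $(v,\omega)$ is *local* if it is a measurable function of the $r$-view of $v$, where $r$ and the function are constant along the sequence. A local set of vertices is specified by a local set of positions. An index $s$ is *fresh* if it exceeds all indices used so far. In that case, given $v$, the move $(v,N_s(v))$ is independent of everything used so far. Moreover, $g(N_s(v))$ is local for each local $g$ already defined.

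A *test* is a fixed measurable function $T(i)\in[-1,1]$ of a value $i$, the mark $a$, and views of $v$ and $u$ of constant depth. The hash values of singletons identify vertices across the two views.

**Lemma C.1.** *Let $I_v$ take values in a constant finite set $\mathcal I$. Suppose it depends on $\omega$ through a constant number of indices, and arbitrarily on $G$ and $v$. For every $\delta>0$ there is a local probability vector $p_v$ such that every test satisfies*
$$\lim\Big|\mathbb E\,T(I_v)-\mathbb E\sum_ip_v(i)T(i)\Big|\le\delta,$$
*and likewise with $I_u,p_u$. If $I_v$ always lies in a local subset of $\mathcal I$, then $p_v$ can be supported on that subset.*

*Proof.* Let $e_v$ be the indicator vector of $I_v$. Choose a bounded local $p_v\in\mathbb R^{\mathcal I}$ that minimizes $\lim\mathbb E\|e_v-p_v\|^2$ up to $\delta^2/|\mathcal I|$. Projecting onto the simplex of permitted values cannot increase the distance, so we may assume that $p_v$ lies in it.

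For a local $g$ with entries in $[-1,1]$, comparison with $p+cg$ for $c\in\mathbb R$ gives $|\lim\mathbb E\langle e_v-p_v,g\rangle|\le\delta$. In a test, replace $u$ by $N_s(v)$ with $s$ fresh. This preserves the joint law and makes the test local. The claim for $u$ follows by reversal. ∎

We use the lemma when $I_v$ is a set of vertices in the view, or a labeling of such a set, encoded by positions. We regard $p_v$ as a law on these objects. Let $\mathcal E$ be an event determined by the mark and the two views. Applying the test $\mathbf 1_{\mathcal E}\mathbf 1\{p_v(i)>p_u(i)\}$ at both ends gives

$$\lim\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{TV}(p_u,p_v)]\le\lim\mathbb P(\mathcal E,\ I_u\ne I_v)+2\delta. \tag{2}$$

The same argument applies to restrictions of labelings to local sets.

### C.2 Shared landmarks

**Lemma C.2.** *For all constants $M$ and $\epsilon>0$, there are local sets $\Phi_0(v)=\{v\},\Phi_1(v),\dots,\Phi_{h+1}(v)$ and index sets $J_1,\dots,J_{h+1}$ of size $M$. The indices in $J_j$ exceed those used by $\Phi_0,\dots,\Phi_{j-1}$. With probability at least $1-\epsilon$:*

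*(a) $\Phi_i(u)=\Phi_i(v)$ whenever $i$ is at least the level of the move $(v,u)$;*

*(b) if $s\in J_j$ and the move $(v,N_s(v))$ has level $j$, then $\Phi_i(N_s(v))\subseteq\Phi_j(v)$ for all $i<j$.*

*Proof.* Given $\Phi_0,\dots,\Phi_{j-1}$, let $J_j$ consist of $M$ fresh indices. We will find a local set $\tilde Z(v)$, whose members are reached from $v$ using only indices larger than those used by $\Phi_0,\dots,\Phi_{j-1}$. It will have two properties, up to an arbitrarily small failure probability:

- $\tilde Z(u)=\tilde Z(v)$ if the move has level at most $j$.
- $N_s(v)\in\tilde Z(v)$ for each $s\in J_j$ whose move has level $j$.

Then $\Phi_j(v)=\bigcup_{z\in\tilde Z(v)}\bigcup_{i<j}\Phi_i(z)$ is local and has the required properties. For $j=h+1$, let $\tilde Z$ be the set of targets of the jumps among $N_s$, $s\in J_j$.

Let $j\le h$ and $\eta>0$. Take a partition from $(\mathrm H_j)$ that cuts at most $\eta m$ edges, with constant $K$. Take $C$ such that all but $\eta m$ edges are $C$-typical, and put $c=\log(1/\eta)$. In a non-singleton part $U$, call $z\in U$ a *landmark* if
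$$\tau_s(z)\le cCd_z/t_j\quad\text{for some }s\in J_j .$$
The expected number of landmarks in $U$ is at most $McCK$.

Suppose $s\in J_j$, and $z=N_s(v)$ is reached along an uncut $C$-typical edge of level $j$. If $z$ is not a landmark, then all neighbors of $v$ have clocks above $cCd_z/t_j\ge c/d_v$. The probability that all these clocks exceed $c/d_v$ is $\eta$.

For a landmark $z\in U$, let $S_0(z)$ be the set of $x\in U$ with $N_s(x)=z$ for some $s\in J_j$. Take fresh indices $s_1<\dots<s_\ell$ and define
$$S_b(z)=S_{b-1}(z)\cup\{x\in U:N_{s_b}(x)\in S_{b-1}(z)\}.$$
Given the past, the expected gain in volume at round $b$ is at least half the number of edges between $S_{b-1}(z)$ and the rest of $U$. The total gain is at most $\operatorname{vol}(U)$. Hence
$$\sum_{b<\ell}\mathbb E\sum_U\sum_z e\big(S_b(z),U\setminus S_b(z)\big)\le4McCK\,m .$$
For a large constant $\ell$, some $b$ contributes at most $\eta m$. Put $Z(x)=\{z:x\in S_b(z)\}$. This set has the two properties, with failure probabilities at most $2\eta$ and $3M\eta$.

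The members of $Z(v)$ occupy positions in the view of $v$, but which positions they occupy depends on the partition. Apply Lemma C.1 to $I_v=Z(v)$ with $\delta=\eta$. Draw $\tilde Z(v)$ from $p_v$ by correlated sampling, using fresh hash values of the candidate sets. By (2), the first property now fails with limiting probability at most $8\eta$. By Lemma C.1, the second fails with limiting probability at most $(3M+1)\eta$. ∎

### C.3 Imitating an embedding

For $\lambda:V\to Q$, let $\mu_v^\lambda$ be the law of $(a,\lambda_u)$ given $v$.

**Lemma C.3.** *Let $Q$ be a constant finite set, $\lambda:V\to Q$ and $\epsilon>0$. There is a local $\tilde\lambda_v\in Q$ such that*
$$\lim\big|\mathbb E\,\Psi(\tilde\lambda_v,\mu_v^{\tilde\lambda})-\mathbb E\,\Psi(\lambda_v,\mu_v^\lambda)\big|\le\epsilon$$
*for every $[0,1]$-valued $\Psi$ that is $1$-Lipschitz in its second argument for total variation.*

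*Proof.* Apply Lemma C.2 with a large $M$ and error $1/M$. We write $X\approx Y$ if $\lim\mathbb E|X-Y|$ is bounded by a quantity that depends only on $M,Q,\Sigma,h$ and vanishes as $M\to\infty$.

Put $B_j(v)=\bigcup_{i\ge j}\Phi_i(v)$, and let $\theta_v$ be the restriction of $\lambda$ to $B_0(v)$. Apply Lemma C.1 to $\theta_v$ with $\delta=1/M$, obtaining $p_v$.

We draw $\tilde\theta_v\sim p_v$ in stages $j=h+1,\dots,0$. Stage $j$ draws the labels on $\Phi_j(v)$ from their conditional law given the labels already drawn. It uses correlated sampling, with exponential variables generated from $\xi_{s_j}(\Phi_j(v))$. Here the $s_j$ are distinct fresh indices, and the members of a set are listed in order of their values under $\xi_1$. Set $\tilde\lambda_v=\tilde\theta_v(v)$.

Fix a label $c$ and a mark $a_0$ of level $j$. Let $x_v$ and $\tilde x_v$ be the restrictions of $\theta_v$ and $\tilde\theta_v$ to $B_j(v)$. We claim that

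$$\mathbb P(a=a_0,\ x_u\ne x_v)\approx0,\qquad \mathbb P(a=a_0,\ \tilde x_u\ne\tilde x_v)\approx0. \tag{3}$$

The first claim follows from Lemma C.2(a). For the second, suppose $\Phi_i(u)=\Phi_i(v)$ for all $i\ge j$. Let $p,p'$ be the two laws on labelings of $B_j$. At any stage, the total variation between their conditional laws, averaged over the earlier labels under $p$, is at most $2\,\mathrm{TV}(p,p')$. So the draws differ with probability at most $4(h+1)\mathrm{TV}(p,p')$. Now apply (2).

For a labeling $x$, let $q_u(x)$ be the probability under $p_u$ that $u$ has label $c$, given that the restriction to $B_j(u)$ is $x$. Set it to zero if this condition has probability zero. Define
$$A_v=\mu_v^\lambda(a_0,c),\qquad \tilde A_v=\mu_v^{\tilde\lambda}(a_0,c),\qquad \bar A_v(x)=\mathbb E_u[\mathbf 1\{a=a_0\}q_u(x)].$$
Let $\hat A_v(x)$ be the fraction of $s\in J_j$ for which the move $(v,N_s(v))$ has mark $a_0$ and $x$ assigns $c$ to $N_s(v)$. We compare these four quantities.

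*Step 1: $A_v\approx\hat A_v(x_v)$.* This follows from Lemma C.2(b) and the law of large numbers.

*Step 2: $\tilde A_v\approx\bar A_v(\tilde x_v)$.* Put
$$Y_u=\mathbf 1\{a=a_0\}\big(\mathbf 1\{\tilde\lambda_u=c\}-q_u(\tilde x_u)\big).$$
By (3), it suffices to show $\mathbb E\,Y_uY_{u'}\approx0$, where $(v,u')$ is a second independent move from $v$.

Condition on both moves, and on all of $\omega$ except the hash functions of the stages $i<j$. Then $Y_u$ is centered. It depends only on the values $\xi_{s_i}(\Phi_i(u))$ with $i<j$ and $\Phi_i(u)\not\subseteq B_j(u)$. So $Y_u$ and $Y_{u'}$ are independent unless both moves have level $j$ and
$$\Phi_i(u)=\Phi_i(u')\not\subseteq B_j(u)\quad\text{for some }i<j .$$

Outside the exceptional event of Lemma C.2, this common value of $\Phi_i$ is not produced by any level-$j$ move $(v,N_s(v))$ with $s\in J_j$. Given $v$ and the function $\Phi_i$, those $M$ moves and the two moves to $u,u'$ are i.i.d. For i.i.d. draws with atoms $\rho_l$, two draws coincide and avoid $M$ others with probability $\sum_l\rho_l^2(1-\rho_l)^M\le1/M$. This proves Step 2.

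*Step 3: $\bar A_v(\tilde x_v)\approx\hat A_v(\tilde x_v)$.* Let $\bar A'_v(x)$ be the empirical version of $\bar A_v(x)$, computed from $M$ further fresh moves. It approximates $\bar A_v$ at both $x_v$ and $\tilde x_v$. The function $D_v(x)=\hat A_v(x)-\bar A'_v(x)$ is local, and does not use the hash functions of the stages. By Lemma C.1 and Step 1,
$$\mathbb E D_v(\tilde x_v)^2\approx\mathbb E D_v(x_v)^2\approx\mathbb E\Big[D_v(x_v)\,\mathbf 1\{a=a_0\}\big(\mathbf 1\{\lambda_u=c\}-q_u(x_v)\big)\Big].$$
By (3), we may replace $x_v$ by $x_u$ on the right. The integrand is then a test evaluated at $\theta_u$. By Lemma C.1, we may replace $\theta_u$ by a draw from $p_u$. The resulting expectation is zero, by the definition of $q_u$.

Finally, collect these coordinates over all $(a_0,c)$ into vectors. The three steps and Lemma C.1 give
$$\mathbb E\Psi(\lambda_v,A_v)\approx\mathbb E\Psi\big(\theta_v(v),\hat A_v(\theta_v)\big)\approx\mathbb E\Psi\big(\tilde\theta_v(v),\hat A_v(\tilde\theta_v)\big)\approx\mathbb E\Psi(\tilde\lambda_v,\tilde A_v),$$
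where $\Psi$ is extended to a $[0,1]$-valued Lipschitz function on all vectors. ∎

*Proof of Theorem 5.2.* If the theorem fails, there is a sequence of annotated graphs and labelings whose $r$th member admits no suitable encoder in $\mathcal F_r$. By Lemma B.1, the sequence satisfies every $(\mathrm H_j)$.

Let $\rho_v^i$ be the pattern law of $i$ moves started at $v$. Then
$$\rho_v^0=\delta_{\lambda_v},\qquad\rho_v^{i+1}=\delta_{\lambda_v}\otimes\mathbb E_u[\delta_a\otimes\rho_u^i]. \tag{4}$$
Enlarge the label of $v$ to include $\rho_v^0,\dots,\rho_v^k$, rounded to finite $\eta$-nets. The rounded laws satisfy each equation in (4) up to $2\eta$ in total variation. Each such defect is a function $\Psi$ as in Lemma C.3. So there is a local enlarged labeling whose stored laws have expected defects $O(\eta)$, and whose label distribution is within $O(\eta)$ of the original.

By induction and stationarity, its stored laws are within $O(k\eta)$, on average, of the true pattern laws of its first coordinate. Averaging over $v$, this coordinate has a pattern law within $O(k\eta)$ of that of $\lambda$.

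Given the discrete part of a view, the hash values of distinct sets are i.i.d. uniform, whatever the graph. So this local function can be approximated by one that reads a constant number of bits. It then belongs to $\mathcal F_r$ for a constant $r$, a contradiction. ∎

### C.4 Proof of (i)⇒(ii)⇒(iii)⇒(iv)

*(i)⇒(ii).* By uniform continuity, restricting the embeddings to a finite net raises $R^*$ by at most $\epsilon$. Theorem 5.2 then gives $r$ such that, in each population, some $\gamma$ and $f\in\mathcal F_r$ satisfy $\mathbb E_\omega R(\gamma,f)\le R^*+2\epsilon$.

Given $\omega$, the $n$ samples are i.i.d. For fixed thresholds, the losses have a uniform $\epsilon$-cover whose size depends only on $r$, $\epsilon$ and the model. On the samples, the thresholds can act in at most $(n(k+1)2^r+1)^r$ ways. Symmetrization and the maximal inequality bound the expected uniform deviation of the empirical risk by $O(\epsilon)+O_{r,\epsilon}(\sqrt{\log n/n})$, uniformly in the population. This proves (ii).

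*(ii)⇒(iii).* It suffices to simulate the data of Algorithm 2. Evaluate the maps $N_s$ in decreasing order of $s$, so that the vertices at which $N_s$ is needed are independent of $N_s$. A jump costs one query.

For steps, regard $\tau_s(z)$ as the first point of a unit-rate Poisson process attached to $z$. Evaluating $N_s(v)$ reveals the processes of the neighbors of $v$ up to their first point. To evaluate at a new $v$, generate proposals at rate $d_v$, each at a uniform neighbor. Discard a proposal if that neighbor's process is already revealed at that time; the induced subgraph determines this. Stop at the first surviving proposal or the first previously revealed point of a neighbor.

This gives the correct joint law. The stopping time is exponential with rate $d_v$, so the expected number of proposals is one. Truncating at a large fixed budget proves (iii).

*(iii)⇒(iv).* Add to $\gamma$ a bit that replaces the loss by a constant $c$. Suppose a crawler has expected excess risk at most $\epsilon^3$ in this model. If $|R^*-c|\ge\epsilon$, its bit decides whether $R^*<c$ with error probability at most $\epsilon^2$. Doing this for $c=\epsilon,2\epsilon,\dots$ estimates $R^*$ with expected error $O(\epsilon)$. ∎

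## D Necessity of geometry

Assume (iv). If $\mathcal G$ is not geometric, then for some $\epsilon$ there is a sequence whose $r$th member has no ordering as in Definition 2.1 with $K=r$. By Lemma B.1, it suffices to prove $(\mathrm H_j)$ for all $j$.

We argue by induction. Assume $(\mathrm H_{j-1})$; for $j=1$, use the partition into singletons. Put $t=t_j$. If $|E_j|=o(m)$, there is nothing to prove. Otherwise $t=O(m)$, by (1).

Call the edges of level below $j$ *low*. The parts of a partition from $(\mathrm H_{j-1})$ are *cells*, and $A(x)$ is the cell of $x$. Each cell is a singleton or has volume $o(t)$. Let $P$ be the transition matrix of simple random walk.

### D.1 What a crawler sees

A crawler with budget $n$ can be simulated from the following *forest*, together with the annotated subgraph it induces. Draw $n$ roots from $\pi$, and give every node of depth below $n$ a set of $n$ children, drawn as independent uniform neighbors. Let $n'$ be the number of nodes, and $x_o$ the vertex at node $o$. The forest is independent of the annotations, which yields the following principle.

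> $(*)$ Let $a^0,a^1$ be random annotations of $G$. Suppose that, with probability at least $1-\eta$ over the forest, they have the same law on the induced subgraph. If budget $n$ achieves accuracy $\eta$ in (iv), then $|\mathbb E R^*(a^0)-\mathbb E R^*(a^1)|\le3\eta$.

Deleting the tree edges that are not low splits the forest into *pieces*. Given $n$ and $\eta$, we choose cells that cut at most $\eta m$ low edges, and a constant $C'\ge\max(1,t/2m)$, so that the forest is *clean* with probability at least $1-\eta/4$. This means that no low tree edge is cut, and every other tree edge has $w\ge t/C'$. In a clean forest, each piece lies in one cell.

Call a subprobability measure $\mu$ *spread* if $\mu(x)\le C'd_x/t$ for all $x$. The law $\pi$ is spread. So is the law of a step from any fixed vertex, restricted to edges with $w\ge t/C'$. Further steps preserve spreadness.

Let $\mathcal E_o$ be the event that $o$ is a root or its parent edge has $w\ge t/C'$. For nodes $b,c$ at distance $i$ in the subtree of $o$, reversibility gives

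$$\mathbb P\big(\mathcal E_o,\ x_b=x,\ x_c=y\ \big|\ \text{nodes outside the subtree of }o\big)\le\frac{C'}{t}\,d_xP^i(x,y). \tag{5}$$

Order the pieces by the depth of their top nodes. Earlier pieces then lie outside the subtree of the top of any later piece. In particular,

$$\mathbb P(\text{clean, and two pieces lie in one cell of volume}\le\delta t)\le n'^2C'\delta. \tag{6}$$

Two of our instances use the *sign model*. Embeddings are signs, some edges carry signs, and an edge $xy$ is violated if it carries the sign $-\lambda_x\lambda_y$. With $k=1$, the risk is the number of violated edges divided by $2m$. Recall that on the edges of an acyclic graph, the products of independent uniform vertex signs are independent and uniform.

### D.2 Most edges lie in dense blocks

A *$D$-block* is a set $X\subseteq E_j$, with set of endpoints $V_X$, such that:

- $|X|\ge t/D$ and $\operatorname{vol}(V_X)\le Dt$;
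- every $x\in V_X$ meets at least $d_x/D$ edges of $X$;
- every $S\subseteq V_X$ with at most half the volume of $V_X$ sends at least $\operatorname{vol}(S)/D$ edges of $X$ to $V_X\setminus S$.

An edge-disjoint family has at most $Dm/t$ such blocks, and each vertex lies in at most $D$ of them. The last condition gives *rigidity*: a function on $V_X$ that changes across only $b$ edges of $X$ is constant outside a set of volume $2Db$.

**Lemma D.1.** *For every $\epsilon>0$, there are a constant $D$ and edge-disjoint $D$-blocks that cover all but $\epsilon m$ edges of $E_j$.*

*Proof.* Choose $C$ so that all but $\epsilon m/2$ edges are $C$-typical. Let $n$ be the budget for the sign model at accuracy $\eta=\epsilon/100$, and choose cells and $C'$. Then choose $\delta$ small, and finally $D$ large. Take a maximal edge-disjoint family of $D$-blocks. Let $F_0$ be the set of uncovered $C$-typical edges of $E_j$, and $e_0(S)$ the number of them inside $S$. We claim that

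$$e_0(S)\le\delta t\quad\text{whenever }\operatorname{vol}(S)\le t/\delta. \tag{7}$$

If not, choose $S'\subseteq S$ to maximize $e_0(S')/\operatorname{vol}(S')^{3/2}$. The ratio is at least $\delta^{5/2}t^{-1/2}$. By (1), this gives $\operatorname{vol}(S')\ge\delta^5t/C^2$ and $e_0(S')\ge\delta^5\operatorname{vol}(S')/C$.

By maximality, a subset with a fraction $\alpha$ of the volume of $S'$ spans at most $\alpha^{3/2}e_0(S')$ edges. So it meets at least $\alpha e_0(S')$ edges. If $\alpha\le1/2$, it sends at least $(\alpha-\alpha^{3/2})e_0(S')\ge\alpha e_0(S')/4$ edges to the rest of $S'$. Thus $S'$ spans a further $D$-block, a contradiction. This proves (7).

Obtain $F$ from $F_0$ by deleting the edges inside cells, and the edges with an end of degree above $s=\sqrt\delta\,t$. There are $o(m)$ of the first kind, by (1). A vertex that meets $F_0$, together with its $F_0$-neighbors, has volume at most $2Ct$. So by (7) it meets at most $\delta t$ edges of $F_0$, and there are at most $2\sqrt\delta\,m$ edges of the second kind. Every cell that meets $F$ has volume at most $s$.

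Give all edges of $F$ between cells $A$ and $B$ the sign $b_{AB}$. In $a^0$, let $b_{AB}=y_Ay_B$ for independent uniform signs $y_A$; then $R^*=0$. In $a^1$, let the $b_{AB}$ be independent and uniform.

*The crawler cannot distinguish them.* Consider two nodes separated by at least two tree edges that are not low. Fix two such edges, and condition on a node between them. The two ends are independent. Restricted to the event that these edges have $w\ge t/C'$, their laws $\mu,\nu$ are spread. The same holds for nodes in different trees.

The bilinear form $\sum_{x,y}\mu(x)\nu(y)\mathbf 1\{xy\in F\}$ is maximized at extreme spread measures on the endpoints of $F$. Each of these has a support of volume at most $t/C'+s\le2t$. Each term is at most $CC'^2/t$. So (7) bounds the form by $2CC'^2\delta$.

Combine this with (6). For small $\delta$, with probability at least $1-\eta$, all visible edges of $F$ join adjacent pieces, and each cell that meets $F$ contains at most one piece. The visible pairs of cells then form an acyclic graph. By $(*)$, $\mathbb E R^*(a^1)\le3\eta$.

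*The random instance is far from satisfiable.* An embedding violates $(|F|-Z_\lambda)/2$ edges, where
$$Z_\lambda=\sum_{\{A,B\}}b_{AB}\sum_{x\in A,\ y\in B,\ xy\in F}\lambda_x\lambda_y .$$
Replace the signs $b_{AB}$ by standard Gaussians. For embeddings $\lambda,\lambda'$, put $\Delta_{A,y}=\sum_{x\in A:\,xy\in F}(\lambda_x-\lambda'_x)$. The coefficient of $b_{AB}$ in $Z_\lambda-Z_{\lambda'}$ is $\sum_{y\in B}\lambda_y\Delta_{A,y}+\sum_{x\in A}\lambda'_x\Delta_{B,x}$. By Cauchy–Schwarz,
$$\mathbb E(Z_\lambda-Z_{\lambda'})^2\le2s\sum_{A,y}\Delta_{A,y}^2/d_y .$$
The right side is the variance of the increment of
$$Y_\lambda=\sqrt{2s}\sum_x\lambda_x\sum_{y:\,xy\in F}g_{A(x),y}\,d_y^{-1/2},$$
where the $g_{A,y}$ are independent standard Gaussians. Since $1/d_y\le Cd_x/t$ for $xy\in F$, we have $\mathbb E\max Y_\lambda\le2m\sqrt{2Cs/t}$. By Gaussian comparison, the original process satisfies $\mathbb E\max Z_\lambda\le6\sqrt C\,\delta^{1/4}m$.

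It follows that $|F|\le12\eta m+6\sqrt C\,\delta^{1/4}m$. Hence $|F_0|\le\epsilon m/2$ for small $\delta$. ∎

### D.3 Strong overlaps

Fix an edge-disjoint family of $D$-blocks. For a constant $\ell$, define the symmetric *overlap*
$$W_\ell(X,Y)=\sum_{i=0}^\ell\ \sum_{x\in V_X,\ y\in V_Y}d_xP^i(x,y).$$
Then $\sum_YW_\ell(X,Y)\le(\ell+1)D^2t$. Let $\Gamma_{\ell,\delta}$ be the graph that joins distinct blocks with $W_\ell\ge\delta t$. Its degrees are bounded by a constant $\Delta$.

**Lemma D.2.** *For all constants $\ell,\delta,\epsilon>0$, the blocks can be partitioned into groups of constant size that cut at most $\epsilon m/t$ edges of $\Gamma_{\ell,\delta}$.*

*Proof.* Suppose not, and let $\Lambda$ be a large constant, to be chosen last. Put $\beta=\epsilon/2D$. Repeatedly remove a set $S$ of at most $\Lambda$ blocks that sends fewer than $\beta|S|$ edges to the remaining blocks. This cuts at most $\epsilon m/2t$ edges. So the remaining graph $\Gamma'$ has more than $\epsilon m/2t$ edges, and has $N\ge\epsilon m/(\Delta t)$ vertices.

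In $\Gamma'$, every set $S$ of size at most $\Lambda$ has at least $\beta|S|/\Delta$ outside neighbors. Hence there is a radius $\rho$, independent of $\Lambda$, such that the $\rho$-neighborhood of $S$ has size at least $8|S|$ whenever $|S|\le\Lambda/8$.

*A linear system.* Give each block of $\Gamma'$ a variable in the field with $q$ elements. Give it also four linear forms in the variables of its $\rho$-ball, with independent uniform coefficients. Link two forms if their balls meet. The link graph has degrees at most some $\Delta'$, independent of $\Lambda$ and $q$.

A minimal dependent set of forms is connected in the link graph. A fixed set of $i\le\Lambda/8$ forms covers at least $2i$ variables, and any fixed combination of them with nonzero multipliers is a uniform form in those variables. So the set is minimal dependent with probability at most $q^iq^{-2i}$. At most $(e\Delta')^i$ connected sets of size $i$ contain a given form.

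Fix $q\ge\max(32,5e\Delta')$. A given form then lies in a minimal dependent set of size at most $\Lambda/8$ with probability at most $1/4$. So we can choose the coefficients, and keep at least $3N$ forms, such that any $\Lambda/8$ of them are linearly independent.

In $a^0$, the right-hand sides are the values of the forms at a uniform assignment. In $a^1$, they are independent and uniform. Under $a^1$, the probability that some assignment violates at most $N$ equations is at most $q^N2^{4N}q^{-2N}\le1/2$.

*A model that encodes the system.* For each block $X$ of $\Gamma'$ containing $x$, the embedding of $x$ holds a *table* $\lambda_{x,X}$ of values for the variables in the ball of $X$. There are three checks.

1. At a vertex, each table satisfies the equations of its block.
2. Along an edge $xy\in X$, we have $\lambda_{x,X}=\lambda_{y,X}$.
3. At the ends $x,y$ of a walk of at most $\ell$ steps, the tables $\lambda_{x,X}$ and $\lambda_{y,Y}$ agree on common variables whenever $X,Y$ are adjacent in $\Gamma'$.

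Take $k=\ell+1$. The loss is one if all moves are steps and a check fails on some initial segment of the walk. Otherwise it is zero.

Number the blocks at each vertex and the variables in each ball. Annotate each vertex with the equations of its blocks, and each block edge with the numbers of its block at both ends. This implements checks 1 and 2.

For check 3, color the blocks with $\chi$ colors. For each block $X$ at a vertex, record the color of $X$, the colors of its neighbors, and how their numberings correspond to that of $X$. Apply the check intended for a neighbor $Y'$ to every block $Y$ of the same color. Under a random coloring, a spurious check with $Y\ne Y'$ occurs with probability at most $(\ell+1)D^2\Delta/\chi$. Fix a coloring that achieves this bound. Then $R^*(a^0)\le(\ell+1)D^2\Delta/\chi$. The model does not depend on $\Lambda$ or $G$.

*The random instance has large risk.* Let an embedding have risk $R$. Implied constants in this paragraph and the next do not depend on $\Lambda$ or $\chi$. Check 2 fails on $O(Rm)$ edges. By rigidity, each block has a table $\sigma_X$ such that the vertices deviating from these tables have total volume $O(Rm)$.

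If $\sigma_X$ violates an equation, then every vertex of $V_X$ deviates or fails check 1. If the tables of adjacent blocks disagree, then every walk counted in $W_\ell(X,Y)\ge\delta t$ has a deviating end or fails check 3. By stationarity, there are $O(Rm/t)$ such blocks and pairs. Give the variable of each block $X$ its value in $\sigma_X$. An equation then holds unless one of these blocks or pairs lies within distance $\rho$. So this assignment violates $O(Rm/t)$ equations. Therefore $\mathbb E R^*(a^1)\ge c$, for some $c>0$ independent of $\Lambda$ and $\chi$.

Choose $\chi$ so that $R^*(a^0)\le c/2$. This fixes the model. Let $n$ be its budget at accuracy $c/10$. A forest sees at most $4Dn'$ right-hand sides. With $\Lambda=32Dn'$, these have the same law under $a^0$ and $a^1$, contradicting $(*)$. ∎

### D.4 Weak overlaps

A *low walk* repeatedly picks a uniform incident edge, crosses it if it is low, and stays put otherwise. It is reversible with respect to $\pi$.

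**Lemma D.3.** *For all constants $\ell$ and $\epsilon>0$, the blocks can be partitioned into groups of constant size so that a stationary low walk of length $\ell$ meets blocks of two different groups with probability at most $\epsilon$.*

*Proof.* Let $n$ be the budget for the sign model at a small accuracy $\eta$, and choose cells and $C'$. Put $W=W_{2n}$ and $\eta'=\eta/(4n'^2)$. The function
$$\delta\mapsto\lim\frac1m\sum_{X,Y}W(X,Y)\,\mathbf 1\{W(X,Y)\ge\delta t\}$$
is bounded and monotone. So it varies by less than $\eta'$ on some interval $(0,\delta_0]$. Apply Lemma D.2 to $\Gamma_{2n,\delta_0}$, and recall that $W=O(t)$. We obtain groups of size at most a constant $\Lambda$ such that, for every constant $\delta>0$,

$$\sum_{X,Y\text{ in different groups}}W(X,Y)\,\mathbf 1\{W(X,Y)\ge\delta t\}\le2\eta'm. \tag{8}$$

We now choose $\delta$ small, depending on $\Lambda$.

Give uncut low edges the sign $+1$. Give an edge $xy$ of a block in group $g$ the sign $b_{A(x),g}\,b_{A(y),g}$. In $a^0$, let $b_{A,g}=y_Ay_g$ for independent uniform signs; then $\lambda_x=y_{A(x)}$ has zero risk. In $a^1$, let the $b_{A,g}$ be independent and uniform.

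*The crawler cannot distinguish them.* Call $(A,g)$ *visible* if some node of the forest lies both in $A$ and in a block of $g$. By (8), (5) and (6), with probability at least $1-\eta$ the forest is clean and none of the following occurs.

- A piece meets blocks $X,Y$ of different groups with $W(X,Y)\ge\delta t$. This has probability at most $n'^2\eta'$.
- A piece meets blocks $X,Y$ with $W(X,Y)<\delta t$, both from groups met by earlier pieces. Jointly with cleanness, this has probability at most $n'^3(n'D\Lambda)^2C'\delta$.
- Two pieces lie in one cell of volume at most $\delta t$.

Add the pieces in order. If the cell of a piece was visited before, it is a singleton, and no new pair becomes visible. Otherwise the piece adds a new cell, which is paired with at most one old group. So the visible pairs form an acyclic bipartite graph. By $(*)$, $\mathbb E R^*(a^1)\le3\eta$.

*Decoding.* Implied constants now depend only on $D$ and $\ell$. An optimal $\lambda$ for $a^1$ violates $O(\eta m)$ edges in expectation. For $X$ in group $g$, the function $\lambda_xb_{A(x),g}$ is constant across satisfied edges of $X$. By rigidity, it equals a sign $\sigma_X$, except on sets of expected total volume $O(\eta m)$.

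Call a low walk *split* if it stays in one cell $A$ and meets blocks $X,Y$ of groups $g\ne g'$. Fix such a pair for each split walk, independently of the signs. Unless the walk uses a violated edge or an exceptional vertex, $\sigma_X\sigma_Yb_{A,g}b_{A,g'}=1$. Therefore
$$\mathbb P(\text{split})\le\mathbb E_b\max_\sigma\mathbb E_{\text{walk}}\big[\mathbf 1_{\text{split}}\,\sigma_X\sigma_Yb_{A,g}b_{A,g'}\big]+O(\eta).$$

A cell of volume above $\delta t$ is a singleton $\{x\}$, and any two blocks containing $x$ have $W\ge d_x>\delta t$. By (8), these cells contribute at most $\eta'$.

For fixed $\sigma$, the other cells contribute independent centered terms bounded by $\operatorname{vol}(A)/2m$. The squares of these bounds sum to at most $\delta t/2m$. There are at most $2^{Dm/t}$ choices of $\sigma$, so the maximal inequality bounds their contribution by $\sqrt{D\delta}$.

Finally, the walk leaves its cell with probability at most $\ell\eta$. Taking $\eta$ and $\delta$ small completes the proof. ∎

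### D.5 Proof of $(\mathrm H_j)$

Fix $\epsilon>0$. Take blocks from Lemma D.1, and let $U$ be the union of their vertex sets. Let $\phi(i)$ be the limiting probability that a stationary low walk of length $i$ meets $U$. Since $\phi$ is monotone, some $\ell$ satisfies $\phi(2\ell+1)-\phi(\ell)<\epsilon$. Take groups from Lemma D.3 for length $2\ell+1$, of size at most $\Lambda$.

Each vertex runs an independent low walk of length $\ell$. It joins the group of a block containing the first vertex of $U$ on its walk. If the walk misses $U$, the vertex is *free*. Partition the free vertices by cells that cut at most $\epsilon m$ low edges.

We count the cut edges. For a uniform directed edge, on the event that it is low, the edge and the walks from its ends are distributed as a stationary low walk of length $2\ell+1$ whose middle step moves. So, in expectation, at most $\epsilon m$ low edges join different groups, and at most $2\epsilon m$ have exactly one free end. A block edge is cut only if one of its ends lies in blocks of two groups. Such vertices have total volume at most $2\epsilon m$. Altogether, $O(\epsilon m)$ edges of level at most $j$ are cut in expectation.

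It remains to bound the volumes. Turn every vertex outside $U$ with degree above $t$ into a singleton. This cuts $o(m)$ further low edges, because those edges have $w>t$. The volume $V_g$ of the part belonging to group $g$ is now a sum of independent terms, each at most $Dt$. By stationarity, $\mathbb E V_g\le(\ell+1)\Lambda Dt$. Hence
$$\mathbb E\sum_gV_g^2\le2m\big((\ell+1)\Lambda+1\big)Dt .$$
For a large constant $K$, the parts with $V_g>Kt$ therefore have expected total volume at most $\epsilon m$. Break them into singletons.

Some outcome of this construction cuts $O(\epsilon m)$ edges of level at most $j$, with an absolute implied constant. This proves $(\mathrm H_j)$, and completes the proof of Theorem 5.1. ∎

## E Unboundedly many scales

*Proof of Proposition 5.3.* For $D\ge3$, put $\alpha_i=D^{2^D+2^i}$ for $1\le i\le D$. Let $V_i$ be a copy of the set of multiples of $\alpha_i$ in $[0,\alpha_D^2)$. For $i\ne j$, join $x\in V_i$ and $y\in V_j$ if they lie in the same *aligned interval* of length $\alpha_i\alpha_j$, meaning that
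$$\lfloor x/(\alpha_i\alpha_j)\rfloor=\lfloor y/(\alpha_i\alpha_j)\rfloor .$$

Vertices of $V_i$ have degree $(D-1)\alpha_i$. Such an interval has volume $D(D-1)\alpha_i\alpha_j\le2d_xd_y$. Ordering by position shows that these graphs form a geometric class, with $K=2$.

Call an edge *long* if its ends lie in different aligned intervals of length $\alpha_i\alpha_j/D$. A fraction $1-1/D$ of the edges are long. The products $\alpha_i\alpha_j$ for different pairs are different powers of $D$. So in a cycle whose vertices belong to distinct classes $V_i$, the edge with the largest product is not long.

Each root of a forest has a uniform class, and each step enters a uniform other class. Thus all $n'$ nodes have distinct classes with probability at least $1-n'^2/(D-1)$. In that case the visible long edges form an acyclic graph.

Put signs on the long edges. In $a^0$, use products of independent uniform vertex signs, so that $R^*=0$. In $a^1$, use independent uniform signs. The minimum degree tends to infinity with $D$, so the maximal inequality gives $\mathbb E R^*(a^1)\to1/4$. By $(*)$, no fixed budget achieves accuracy $1/20$ on this class. By Theorem 5.1, the class does not have finitely many scales. ∎
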